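\documentclass[reqno,11pt]{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcal}{\mathcal M}
\newcommand{\Pb}{\mathcal P}
\DeclareMathOperator*{\esup}{ess\,sup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\title[Sufficiency of infinite cyclical monotonicity]{Sufficiency of infinite cyclical monotonicity in multimarginal optimal transport: a characterization of the marginals}
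\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Pascale and Kausamo proved that infinitely cyclically monotone plans solve the multimarginal $L^\infty$ transport problem when the cost is continuous and the marginals have compact support. We determine exactly the classes of marginals for which this holds for every number of marginals and every uniformly continuous cost. The condition is of isoperimetric type. Gaussian measures satisfy it in any dimension, finite or infinite, and a log-concave density satisfies it if and only if it decays faster than every exponential.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{The supremal transport problem}

Let $N\ge2$ and let $\mu^1,\dots,\mu^N$ be Borel probability measures on complete separable metric spaces $X^1,\dots,X^N$. The space $X=\prod_iX^i$, like every product below, carries the maximum metric. We write $\Pi(\mu^1,\dots,\mu^N)$ for the set of \emph{plans}, that is, of probability measures on $X$ with these marginals. Given a cost $c:X\to\R\cup\{+\infty\}$, we study the problem
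\[
\min_{\gamma\in\Pi(\mu^1,\dots,\mu^N)}C_\infty[\gamma],\qquad C_\infty[\gamma]:=\gamma\text{-}\esup_{x\in X}c(x).\tag{P$_\infty$}
\]
Only the order of the values of $c$ matters here, so we call $c$ \emph{uniformly continuous} if $\arctan\circ\,c$ is uniformly continuous. This covers all continuous costs on compact spaces and all Lipschitz costs. On $(\R^d)^N$ it also covers the quadratic cost $\sum_{i<j}|x^i-x^j|^2$ and the Coulomb cost $\sum_{i<j}|x^i-x^j|^{-1}$, which are respectively the square and the reciprocal of a nonnegative Lipschitz function.

Our aim is to find the marginals for which the following condition implies optimality in (P$_\infty$).

\subsection{Infinite cyclical monotonicity, cascades, and the main theorem}

\begin{definition}
A set $\Gamma\subset X$ is \emph{infinitely $c$-cyclically monotone} (ICM) if
\[
\max_{1\le l\le k}c(x_l)\le\max_{1\le l\le k}c\big(x^1_l,x^2_{\sigma^2(l)},\dots,x^N_{\sigma^N(l)}\big)
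\]
for all $k$, all $x_1,\dots,x_k\in\Gamma$ and all permutations $\sigma^2,\dots,\sigma^N$ of $\{1,\dots,k\}$. An \emph{ICM plan} is a plan that gives full measure to such a set.
\end{definition}

For $N=2$ this notion is due to Champion, De Pascale and Juutinen \cite{CDJ}, and Jylh\"a \cite{J} proved that it implies optimality for continuous costs. For $N\ge3$ the best result that we know of is the theorem of De Pascale and Kausamo \cite{DK}: ICM plans are optimal if $c$ is continuous and all the $\mu^i$ have compact support. For the analogous question about $\int c\,d\gamma$ there are a sufficiency theorem of Griessler \cite{G} and a counterexample of Petrache \cite{P} on $\N^3$; see also the survey \cite{DKW}.

From now on a \emph{measure} in a class $\mcal$ is a Borel probability measure together with the complete separable metric space on which it is defined. Different measures may live on different spaces.

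\begin{definition}
A class $\mcal$ of measures has the \emph{sufficiency property} if, for every $N\ge2$, all $\mu^1,\dots,\mu^N\in\mcal$ (repetitions allowed) and every uniformly continuous cost, each ICM plan in $\Pi(\mu^1,\dots,\mu^N)$ is optimal for (P$_\infty$).
\end{definition}

For a subset $A$ of a metric space $Y$ we put
\[
U_\eps(A)=\{y\in Y\mid \dist(y,A)<\eps\},\qquad \partial_\eps A=U_\eps(A)\cap U_\eps(Y\setminus A).
\]
We say that $A$ \emph{cuts} $D$ if $D$ meets both $A$ and $Y\setminus A$. Thus $y\in\partial_\eps A$ exactly when $A$ cuts the open ball $B(y,\eps)$.

\begin{definition}\label{cascade}
A set $J\subset\N=\{1,2,\dots\}$ is a \emph{cascade} of the measure $\mu$ if there are $\eps>0$, $K\ge1$ and Borel sets $A_j,D_j$ ($j\in J$) such that, for all $j\in J$,
\begin{itemize}
\item[(C1)] $\mu(\partial_\eps A_j)\le K2^{-j}$;
\item[(C2)] $\mu(D_j\cap A_j)\ge 2^{-j}/K$ and $\mu(D_j\setminus A_j)\ge 2^{-j}/K$;
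\item[(C3)] $A_k$ does not cut $D_j$ if $k\in J$ and $k>j$.
\end{itemize}
\end{definition}

In words, at each mass scale $2^{-j}$, $j\in J$, a cut whose boundary is at most of that size separates two pieces of at least that size, and the later cuts leave these pieces together. Our main theorem says that sufficiency fails precisely when such cuts exist at all small scales.

\begin{theorem}\label{main}
A class $\mcal$ has the sufficiency property if and only if every finite union of cascades of measures in $\mcal$ omits infinitely many positive integers.

If this condition fails, there are marginals in $\mcal$, a Lipschitz cost with values in $[0,1]$ and an ICM plan $\gamma$ such that $C_\infty[\gamma]=1$, whereas the minimum in \textup{(P$_\infty$)} is $0$.
\end{theorem}

The criterion is easy to apply. Let us call $\mu$ \emph{expanding} if for all $\eps,\Lambda>0$ there is $\delta>0$ such that $\mu(U_\eps(A))\ge\Lambda\mu(A)$ for all Borel sets $A$ with $\mu(A)\le\delta$.

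\begin{corollary}\label{cor}\hfill
\begin{enumerate}
\item The class of all expanding measures has the sufficiency property. It contains all compactly supported measures and all Gaussian measures on separable Banach spaces.
\item Let $\mu=e^{-\psi}dx$ be a probability measure on $\R^d$, with $\psi:\R^d\to\R\cup\{+\infty\}$ convex and lower semi-continuous. If $\psi(x)/|x|\to+\infty$ as $|x|\to\infty$, then $\mu$ is expanding. Otherwise $\{\mu\}$ does not have the sufficiency property.
\item Let $\tau:(0,\infty)\to(0,1]$. The class of all measures on $\R^d$ with $\mu(\{|x|>R\})=O(\tau(R))$ as $R\to\infty$ has the sufficiency property if and only if
\[
\limsup_{R\to\infty}R^{-d}\log(1/\tau(R))=+\infty.
\]
\item If $\mu$ has no atoms and its support is not compact, then for some $N$ and some bounded continuous cost there is a non-optimal ICM plan whose $N$ marginals are equal to $\mu$.
\end{enumerate}
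\end{corollary}

Restricting the cost to the product of the supports, one recovers the theorem of \cite{DK} from (1). Part (4) explains why we ask for uniform continuity outside the compact case. Parts (1) and (3) show that the size of the tails does not decide the question: in $\R^3$ sufficiency holds for the Gaussian measure, but fails for a measure with tails $O(e^{-R^3})$.

Theorem \ref{main} concerns all values of $N$ at once. For one fixed $N$-tuple of marginals its condition is sufficient but not necessary, as the next complement shows.

\begin{proposition}\label{twofree}
If $c$ is uniformly continuous and all but at most two of the marginals have compact support, then every ICM plan is optimal.
\end{proposition}

The proof in \cite{DK} goes through $\Gamma$-convergence. We keep from it only the partition into small cubes and the passage from integer weights to permutations. We then construct discrete potentials and reduce their multiples modulo $1$. The use of simultaneous Diophantine approximation to preserve short integer inequalities goes back to Frank and Tardos \cite{FT}. The counterexamples exploit Simons' observation \cite{S} that the marginals do not determine the expectation of a sum of three random variables (see also \cite{PRWW}); the example in \cite{P} is of a similar nature.

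\section{Preliminary results}
\subsection{Separated cascades}

We call a cascade \emph{separated} if the data in Definition \ref{cascade} can be chosen so that, in addition,
\begin{itemize}
\item[(C4)] $D_j\cap\partial_\eps A_k=\emptyset$ for all $j,k\in J$ with $k\ge j$.
\end{itemize}
Conditions (C1)--(C4) persist if we decrease $\eps$, increase $K$ or pass to a subset of $J$. If $J$ is a cascade and $r\in\N$, then $J+r$ is a cascade with constant $2^rK$.

\begin{lemma}\label{separated}
Let $\mu$ be a measure on $Y$ and let $J\subset\N$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] there are $\eps>0$, $K\ge1$ and Borel sets $L_j$ such that $\mu(L_j)\ge2^{-j}/K$ and $\mu(U_\eps(L_j))\le K2^{-j}$ for all $j\in J$;
\item[(b)] $J$ is a cascade of $\mu$.
\end{itemize}
Then, up to a finite set, $J$ is a finite union of separated cascades of $\mu$.
\end{lemma}

\begin{proof}
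(a) Fix $p\in\N$ with $2^p\ge4K^2$. We may assume that $J$ lies in one residue class modulo $p$ and that $K2^{-j}\le1/4$ on $J$. Set
\[
A_j=U_{\eps/2}(L_j),\qquad D_j=\Big(L_j\cup\big(Y\setminus U_\eps(L_j)\big)\Big)\setminus\bigcup_{k\in J,\ k>j}U_\eps(L_k).
\]
We have $\partial_{\eps/2}A_j\subset U_\eps(L_j)\setminus L_j$, and the union that we remove has measure at most $2K2^{-j-p}\le2^{-j}/(2K)$. Hence (C1)--(C4) hold with the constants $\eps/2$ and $2K$.

(b) Put $L_j=\partial_{\eps/2}A_j$, so that $U_{\eps/2}(L_j)\subset\partial_\eps A_j$. Case (a) applies to the set of indices with $\mu(L_j)\ge2^{-j}/(4K)$. Let $J'$ consist of the other indices. For $j\in J'$ we remove from $D_j$ all the sets $L_k$ with $k\in J'$ and $k\ge j$. Their total measure is at most $2^{-j}/(2K)$, so $J'$ is a separated cascade with the constants $\eps/2$ and $2K$.
\end{proof}

\subsection{Linear inequalities, matchings and simultaneous approximation}

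We use two classical facts. The first is Farkas' lemma over $\Q$ (see \cite[Chapter 7]{Sch}): if $e\in\Q^n$ is not a combination of $e_1,\dots,e_k\in\Q^n$ with nonnegative rational coefficients, then some $\varphi\in\Q^n$ satisfies $\varphi\cdot e>0$ and $\varphi\cdot e_l\le0$ for all $l$. The second is Hall's marriage theorem: a finite family of finite sets has distinct representatives if, for every $k$, the union of any $k$ of the sets has at least $k$ elements.

We also need a variant of Dirichlet's pigeonhole argument. Let $\|u\|$ denote the distance from $u\in\R$ to $\Z$.

\begin{lemma}\label{dirichlet}
Let $u_1,\dots,u_h\in\R$ and $M\in\N$, and let $t_1,\dots,t_r>0$ satisfy $t_{k+1}\le t_k/4$. If $2^r>M^h$, then there are $k$ and $t\in[t_k,2t_k]$ such that $\|tu_l\|\le1/M$ for all $l$.
\end{lemma}

\begin{proof}
For $S\subset\{1,\dots,r\}$ put $t_S=\frac32\sum_{k\in S}t_k$. Divide $[0,1)^h$ into $M^h$ equal boxes. For two different sets $S,S'$ the vectors $(t_Su_l)_l$ and $(t_{S'}u_l)_l$ lie, modulo $1$, in the same box. Let $t=|t_S-t_{S'}|$ and $k=\min(S\triangle S')$. Then $\|tu_l\|\le1/M$ for all $l$, and $|t-\frac32t_k|\le\frac32\sum_{k'>k}t_{k'}\le\frac12t_k$.
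\end{proof}

\section{Discretisation of a non-optimal plan (potentials and nested partitions)}\label{discr}

In this section $c$ is uniformly continuous, $\gamma\in\Pi(\mu^1,\dots,\mu^N)$ is concentrated on an ICM set $\Gamma$, and $\beta\in\Pi(\mu^1,\dots,\mu^N)$ has a strictly smaller cost. We fix real numbers $\lambda',\lambda$ with $C_\infty[\beta]<\lambda'<\lambda<C_\infty[\gamma]$, and then $\eps>0$ such that
\begin{equation}\label{uc}
c(x)\le\lambda'\ \text{ and }\ \dist(x,y)\le6\eps\quad\Longrightarrow\quad c(y)<\lambda.
\end{equation}

Let $V^i$ be a finite or countable partition of $X^i$ into nonempty Borel sets of diameter at most $\eps$, called \emph{cells}. Let $V$ be the disjoint union of the $V^i$. It carries the finite measure $m$ given by $m(v)=\mu^i(v)$ for $v\in V^i$. Two cells of the same $V^i$ are \emph{adjacent} if their distance is less than $\eps$. In particular each cell is adjacent to itself, and the union of two adjacent cells has diameter at most $3\eps$.

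A \emph{cube} is a set $Q=v^1\times\dots\times v^N$ with $v^i\in V^i$. The cells $v^i$ are its \emph{sides}, and $e_Q\in\Z^V$ is the indicator function of the set of its sides. Two cubes are adjacent if their $i$-th sides are adjacent for every $i$. Let $E_\gamma$ be the set of cubes adjacent to some cube of positive $\gamma$-measure, and define $E_\beta$ likewise. We fix a cube $Q_*$ with $\gamma(Q_*\cap\{c>\lambda\})>0$.

\begin{lemma}\label{norelation}
There is no identity $\sum_{l=1}^ke_{Q_l}=\sum_{l=1}^{k'}e_{Q'_l}$ with $Q_1=Q_*$, all $Q_l\in E_\gamma$ and all $Q'_l\in E_\beta$.
\end{lemma}

\begin{proof}
Such an identity says that, for each $i$, the two lists of $i$-th sides agree up to order. Hence $k=k'$, and there are permutations $\sigma^i$ such that $Q'_l$ and $Q_{\sigma^i(l)}$ have the same $i$-th side. After renumbering the $Q'_l$ we have $\sigma^1=\mathrm{id}$. For each $l$ choose $x_l\in\Gamma$ in a cube adjacent to $Q_l$, with $c(x_1)>\lambda$. The point $y_l=(x^1_l,x^2_{\sigma^2(l)},\dots,x^N_{\sigma^N(l)})$ lies in a cube adjacent to $Q'_l$. Since $Q'_l\in E_\beta$, so does some point at which $c\le\lambda'$. By \eqref{uc} we get $c(y_l)<\lambda$ for all $l$, which is impossible because $\Gamma$ is ICM.
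\end{proof}

Put $q=1/16$ and fix $j_0\in\N$ with $q^{j_0}<\gamma(Q_*)$. Choose finite sets $W_n$, $n\ge j_0$, which increase to $V$, contain the sides of $Q_*$ and satisfy $2m(V\setminus W_n)<q^{n+1}$. For the rest of the section $n$ is fixed and $W=W_n$.

Consider the finitely many cubes with all sides in $W$. By Lemma \ref{norelation}, after clearing denominators, $e_{Q_*}$ is not a nonnegative rational combination of the corresponding vectors $e_Q$ ($Q\in E_\beta$) and $-e_Q$ ($Q\in E_\gamma$). Farkas' lemma gives a \emph{potential} $\varphi:W\to\R$ such that, on these cubes, $\Phi(Q):=\sum_i\varphi(v^i)$ satisfies
\begin{equation}\label{signs}
\Phi\ge0\ \text{ on }E_\gamma,\qquad\Phi\le0\ \text{ on }E_\beta,\qquad\Phi(Q_*)>0.
\end{equation}
Let $s(Q)=|\Phi(Q)|$ if all sides of $Q$ are in $W$, and $s(Q)=+\infty$ otherwise. We regard $w(Q)=\gamma(Q)+\beta(Q)$ as a measure on the set of cubes. The cubes having a side in a given set $Z\subset V$ have $w$-measure at most $2m(Z)$. Define
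\[
f(t)=\sum_Qw(Q)\min\{1,ts(Q)\},\qquad t>0.
\]
This function is continuous and nondecreasing, and $f(at)\le af(t)$ for $a\ge1$. Moreover $f(0+)\le2m(V\setminus W)<q^{n+1}$ and $f(+\infty)\ge\gamma(Q_*)>q^{j_0}$. Hence we can choose $T_j>0$ with
\[
f(T_j)=q^j,\qquad j_0\le j\le n+1,
\]
and these numbers satisfy $T_{j+1}\le qT_j$.

The next lemma is the key step. It shows that each band $[T_{j+1},T_j]$ produces a whole dyadic interval of multipliers $t$ for which $t\varphi$ is not nearly integer-valued.

\begin{lemma}\label{band}
Let $j_0\le j\le n$ and let $Z\subset W$ satisfy $m(Z)\le q^{j+1}$. Then there is $t_j\in[T_{j+1},T_j]$ such that
\[
\max_{v\in W\setminus Z}\|t\varphi(v)\|>\frac1{4N}\qquad\text{for all }t\in[t_j,2t_j].
\]
\end{lemma}

\begin{proof}
Suppose first that some cube $Q$ with all sides in $W\setminus Z$ satisfies $s(Q)>0$ and $1/(3s(Q))\in[T_{j+1},T_j]$. Take $t_j=1/(3s(Q))$. For $t\in[t_j,2t_j]$ we have $\|t\Phi(Q)\|\ge1/3$, so $\|t\varphi(v)\|\ge1/(3N)$ for some side $v$ of $Q$.

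If there is no such cube, take $t_j=T_j/2$. Assume for contradiction that $\|t\varphi\|\le1/(4N)$ on $W\setminus Z$ for some $t\in[T_j/2,T_j]$. Call a cube \emph{good} if all its sides are in $W\setminus Z$ and $ts(Q)<1/2$, and \emph{bad} otherwise. A bad cube with no side in $Z$ satisfies $T_{j+1}s(Q)>1/3$. This is clear if $s(Q)=+\infty$. If $s(Q)$ is finite, then $1/(3s(Q))\le t\le T_j$, and so $1/(3s(Q))<T_{j+1}$ in the case under consideration. Consequently
\[
w(\text{bad cubes})\le2m(Z)+3f(T_{j+1})\le5q^{j+1}.
\]
For $v\in W\setminus Z$ let $\rho(v)$ be $t\varphi(v)$ minus the nearest integer, and let $\rho=0$ elsewhere on $V$. Put $\rho(Q)=\sum_i\rho(v^i)$, so that $|\rho(Q)|\le1/4$. On a good cube $t\Phi(Q)-\rho(Q)$ is an integer of modulus less than $1$, hence zero. Since $\rho$ is bounded and the two plans have the same marginals, $\sum_Q(\gamma(Q)-\beta(Q))\rho(Q)=0$. Using \eqref{signs} we obtain
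\[
\sum_{Q\text{ good}}w(Q)\,ts(Q)=\sum_{Q\text{ good}}(\gamma(Q)-\beta(Q))\rho(Q)\le\tfrac14\,w(\text{bad cubes}).
\]
Thus $f(t)\le\frac54\cdot5q^{j+1}$. This contradicts $f(t)\ge\frac12f(T_j)=8q^{j+1}$.
\end{proof}

Next we group the cells according to the values of the potential.

\begin{lemma}\label{partitions}
There are partitions $\Pb_{j_0},\dots,\Pb_{n+1}$ of $W$ into \emph{blocks}, each refining the next, with $\Pb_{n+1}=\{W\cap V^1,\dots,W\cap V^N\}$, such that for $j_0\le j\le n$:
\begin{enumerate}
\item the oscillation of $\varphi$ on each block of $\Pb_j$ is at most $\ell_j:=1/(16NT_j)$;
\item the cells of $W$ adjacent to a cell in another block of $\Pb_j$ have total mass at most $32N^2q^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in W$ let $o^-(v)=\varphi(v)-\min\varphi(v')$ and $o^+(v)=\max\varphi(v')-\varphi(v)$, where $v'$ runs over the cells of $W$ adjacent to $v$. If $v$ is a side of $Q$ and $\gamma(Q)>0$, then $o^-(v)\le s(Q)$. Indeed, when $s(Q)$ is finite, we can replace the side $v$ by $v'$ and apply \eqref{signs} to the new cube, which belongs to $E_\gamma$. In the same way $o^+(v)\le s(Q)$ if $\beta(Q)>0$. Integrating the first bound against $\gamma$ and the second against $\beta$, for each of the $N$ sides, gives
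\[
\sum_{v\in W}m(v)\min\Big\{1,\frac{o^-(v)+o^+(v)}{\ell_j}\Big\}\le Nf(1/\ell_j)\le16N^2q^j.
\]
Divide $\R$ into half-open intervals of length $\ell_j$, with a uniformly random offset. The minimum above bounds the probability that $\varphi(v)$ and $\varphi(v')$ fall in different intervals for some $v'\in W$ adjacent to $v$. So for each $j$ we can fix a grid for which the cells $v$ with this property have mass at most $16N^2q^j$.

We put two cells in the same block of $\Pb_j$ if they belong to the same $V^i$ and their values of $\varphi$ lie in the same interval of the $k$-th grid for all $k=j,\dots,n$. Then (1) is clear, and (2) follows by summing over $k$.
\end{proof}

\section{Cascades and conclusions}

\subsection{From a non-optimal plan to cascades.}

\begin{proposition}\label{suff}
Suppose that $\Pi(\mu^1,\dots,\mu^N)$ contains a non-optimal ICM plan for a uniformly continuous cost. Then finitely many cascades of the measures $\mu^1,\dots,\mu^N$ cover all large integers.
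\end{proposition}

\begin{proof}
We use the objects of Section \ref{discr}, keeping $n$ fixed until Step 4. For a \emph{level} $j\in\{j_0,\dots,n\}$ put $\theta_j=q^{j+1}/N$. A block of $\Pb_j$ is \emph{heavy} if its mass is at least $\theta_j$, and \emph{light} otherwise.

\emph{Step 1: two kinds of levels.} Call $j$ \emph{diffuse} if, for some $i$, the light blocks of $\Pb_j$ contained in $V^i$ have total mass at least $\theta_j$. Collecting such blocks one at a time, we then find a union $L_j\subset V^i$ of blocks of $\Pb_j$ with
\begin{equation}\label{diffuse}
\theta_j\le m(L_j)\le2\theta_j.
\end{equation}
Call the other levels \emph{concentrated}. For such a level the union $Z_j$ of all light blocks has mass less than $q^{j+1}$. We let $t_j$ be the number given by Lemma \ref{band} for $Z=Z_j$.

\emph{Step 2: a matching.} The blocks of $\Pb_{j_0},\dots,\Pb_{n+1}$ form a forest under inclusion, with $N$ roots at level $n+1$. Equal sets at different levels count as different nodes. Link each node of level greater than $j_0$ to one of its children of largest mass. As in the usual heavy-path decomposition of a tree, the links divide the forest into disjoint paths, which we call \emph{branches}. Each branch $b$ descends from a \emph{top} node to level $j_0$. We fix a cell $v_b$ in its lowest block; this cell lies in all blocks of $b$.

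For a concentrated level $j$ let $\mathcal B_j$ be the set of branches passing through a heavy block of $\Pb_j$. Put $\kappa=2\lceil\log_2(8N)\rceil$. We claim that every set $S$ of concentrated levels satisfies
\[
\#S\le\kappa h,\qquad\text{where }h=\#\bigcup_{j\in S}\mathcal B_j.
\]
Otherwise $S$ contains $r$ levels of the same parity with $2^r>(8N)^h$. If $j<j'$ are two of them, then $t_{j'}\le T_{j+2}\le qT_{j+1}\le qt_j$. Lemma \ref{dirichlet}, applied to the $h$ numbers $\varphi(v_b)$, gives $j\in S$ and $t\in[t_j,2t_j]$ such that $\|t\varphi(v_b)\|\le1/(8N)$ for all $b\in\mathcal B_j$. Every $v\in W\setminus Z_j$ shares a block of $\Pb_j$ with one of these cells $v_b$. Hence
\[
\|t\varphi(v)\|\le\frac1{8N}+2T_j\ell_j=\frac1{4N},
\]
contrary to the choice of $t_j$. This proves the claim.

By Hall's theorem there is an injective map $j\mapsto(b_j,a_j)\in\mathcal B_j\times\{1,\dots,\kappa\}$ on the set of concentrated levels. We \emph{discard} the levels for which the top of $b_j$ is a root. There are at most $N\kappa$ of them.

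\emph{Step 3: the sets $A_j$ and $D_j$.} Let $j$ be concentrated and not discarded. Let $A_j$ be the top block of $b_j$, which is a union of blocks of $\Pb_j$. Let $b'_j$ be the branch through the parent of this node. Denote by $B_j$ and $B'_j$ the blocks of level $j$ on $b_j$ and $b'_j$, and put $D_j=B_j\cup B'_j$. Then $D_j\cap A_j=B_j$ and $D_j\setminus A_j=B'_j$.

The block $B_j$ is heavy because $b_j\in\mathcal B_j$. To see that $B'_j$ is heavy, consider any block of level greater than $j$ and of mass at least $\theta_j$. As $j$ is concentrated, it contains a heavy block of $\Pb_j$, so its child of largest mass again has mass at least $\theta_j$. We apply this repeatedly along $b'_j$, starting at the parent of $A_j$. Therefore
\begin{equation}\label{heavy}
m(D_j\cap A_j)\ge\theta_j,\qquad m(D_j\setminus A_j)\ge\theta_j.
\end{equation}
A node of level at least $j$ cuts $D_j$ only if it contains exactly one of $B_j,B'_j$. Such a node lies on $b_j$, or on $b'_j$ strictly below the parent of $A_j$. The only top node among these is the top of $b_j$. If $k>j$ is another concentrated, non-discarded level with $a_k=a_j$, then $b_k\ne b_j$ by injectivity, and the top of $b_k$ has level at least $k$. Thus
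\begin{equation}\label{nocut}
A_k\text{ does not cut }D_j\qquad\text{if }k>j\text{ and }a_k=a_j.
\end{equation}

\emph{Step 4: the limit $n\to\infty$.} We label each level $j\le n$ either as discarded, or by $(i,0)$ if it is diffuse and $L_j\subset V^i$, or by $(i,a_j)$ if it is as in Step 3 and $A_j,D_j\subset V^i$. The set of labels is finite and independent of $n$, and $V$ is countable. Along a diagonal subsequence, therefore, the label of each $j\ge j_0$ is eventually constant and the indicator functions of the associated sets converge pointwise on $V$. We denote the limit sets again by $L_j,A_j,D_j$, and identify a set of cells with its union in $X^i$.

At most $N\kappa$ levels are discarded in the limit. The bounds \eqref{diffuse} and \eqref{heavy} pass to the limit by dominated convergence. So does \eqref{nocut}, because cutting is witnessed by two cells. If $x\in\partial_\eps A_j$, then the cell of $x$ is adjacent to a cell on the other side of $A_j$. For all large $n$ in the subsequence these two cells belong to $W_n$ and lie in different blocks of $\Pb_j$. Lemma \ref{partitions} and Fatou's lemma give
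\[
\mu^i(\partial_\eps A_j)\le32N^2q^j,\qquad\text{and likewise}\qquad\mu^i(\partial_\eps L_j)\le32N^2q^j.
\]
Recall that $q^j=2^{-4j}$, and let $J_{i,a}=\{4j\mid j\text{ has label }(i,a)\}$. For $a\ge1$ we have shown that $J_{i,a}$ is a cascade of $\mu^i$. Since $U_\eps(L_j)\subset L_j\cup\partial_\eps L_j$, Lemma \ref{separated}(a) applies to $J_{i,0}$. Hence finitely many cascades cover all large multiples of $4$. Together with their translates by $1$, $2$ and $3$, they cover all large integers.
\end{proof}

\subsection{From cascades to a non-optimal plan.}

\begin{proposition}\label{nec}
Suppose that finitely many cascades of measures in $\mcal$ cover all large integers. Then there are $\mu^1,\dots,\mu^N\in\mcal$, a Lipschitz cost $c:X\to[0,1]$ and plans $\gamma,\beta\in\Pi(\mu^1,\dots,\mu^N)$ such that $\gamma$ is ICM, $C_\infty[\gamma]=1$ and $C_\infty[\beta]=0$.
\end{proposition}

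\begin{proof}
By Lemma \ref{separated}, some set $\{j\ge j_0\}$ is a disjoint union of separated cascades $J_1,\dots,J_r$ of measures $\nu_1,\dots,\nu_r\in\mcal$, defined on spaces $Y_1,\dots,Y_r$. We may use the same $\eps$ and $K$ for all of them and assume $2^{j_0}\ge8K$. After splitting into residue classes, distinct elements of the same $J_a$ differ by at least $3$. For $j\in J_a$ let $A_j,D_j\subset Y_a$ be the sets in (C1)--(C4).

\emph{Step 1: a coupling of $\nu_a$ with itself.} The product of $\nu_a$ and the Lebesgue measure on $[0,1]$ has no atoms. For $j\in J_a$ choose subsets of $(D_j\cap A_j)\times[0,1]$ and of $(D_j\setminus A_j)\times[0,1]$, each of measure $2^{-j}/K$. The sets chosen for all larger indices have total measure at most $\frac27\cdot2^{-j}/K$. Removing them and shrinking further, we obtain pairwise disjoint sets, two for each $j$, of measure $\eta_j:=2^{-j}/(2K)$. Projecting to $Y_a$ and normalising gives probability measures $\alpha_j$ on $D_j\cap A_j$ and $\alpha'_j$ on $D_j\setminus A_j$ such that
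\[
\nu_a^0:=\nu_a-\sum_{j\in J_a}\eta_j(\alpha_j+\alpha'_j)\ge0.
\]
We define
\[
\pi_a=(\mathrm{id},\mathrm{id})_\sharp\nu_a^0+\sum_{j\in J_a}\eta_j(\alpha_j\otimes\alpha'_j+\alpha'_j\otimes\alpha_j)\in\Pi(\nu_a,\nu_a).
\]

\emph{Step 2: ranks.} Let $\Omega=\prod_a(Y_a\times Y_a)$ and $\pi=\bigotimes_a\pi_a$. For $\omega=(x_a,y_a)_a\in\Omega$ and $j\in J_a$ put
\[
\xi_j(\omega)=\one_{A_j}(x_a)-\one_{A_j}(y_a),\qquad F_j=U_\eps(\{\xi_j\ne0\}).
\]
By (C3), $\pi(\{\xi_j\ne0\})\le\sum_{k\ge j}2\eta_k\le2K2^{-j}$. If $\omega\in F_j$ and $\xi_j(\omega)=0$, then $x_a$ or $y_a$ lies in $\partial_\eps A_j$. So (C1) gives $\pi(F_j)\le4K2^{-j}$, and almost every $\omega$ belongs to only finitely many $F_j$. Let $\rk(\omega)$ be the largest $j$ with $\omega\in F_j$, or $j_0-1$ if there is none. For $j\ge j_0$ set
\[
G_j=\{\omega\mid\rk(\omega)=j\text{ and }\xi_j\equiv-1\text{ on }B(\omega,\eps)\},\qquad H_j=\{\rk=j\}\setminus G_j,
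\]
and let $H_{j_0-1}=\{\rk=j_0-1\}$. These Borel sets partition $\Omega$ up to a null set.

Let $j\in J_a$. By (C3) and (C4), $\omega$ belongs to $G_j$ as soon as $(x_a,y_a)\in(D_j\setminus A_j)\times(D_j\cap A_j)$ and $\omega\notin F_k$ for all $k>j$ with $k\notin J_a$. These two events are independent, so
\[
\pi(G_j)\ge\eta_j(1-4K2^{-j})\ge2^{-j}/(4K).
\]
As $\pi(H_j)\le4K2^{-j}$ for $j\ge j_0$, there is $M\in\N$ such that $\pi(H_j)\le M\pi(G_{j+1})$ for all $j\ge j_0-1$.

\emph{Step 3: the plans.} Write $\pi_H$ for $\pi$ conditioned on $H$. On $X=\Omega^{M+1}$ define, omitting the terms with a zero coefficient,
\[
\beta=\sum_{j\ge j_0-1}\bigg[\frac{\pi(H_j)}M\sum_{l=0}^M\pi_{H_j}^{\otimes l}\otimes\pi_{G_{j+1}}\otimes\pi_{H_j}^{\otimes(M-l)}+\Big(\pi(G_{j+1})-\frac{\pi(H_j)}M\Big)\pi_{G_{j+1}}^{\otimes(M+1)}\bigg].
\]
The projection of the $j$-th bracket onto any factor $\Omega$ is the restriction of $\pi$ to $H_j\cup G_{j+1}$. So all these projections of $\beta$ equal $\pi$. We view $X$ as a product of $N=2r(M+1)$ spaces $Y_a$. Then $\beta$ is a plan whose marginals are the corresponding measures $\nu_a$. Let $\gamma$ be the image of $\beta$ under the map that exchanges $x_a$ and $y_a$ for every $a$ in every factor $\Omega$. It has the same marginals.

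\emph{Step 4: the cost.} Call a sequence of integers \emph{positive} (\emph{negative}) if it has a last nonzero term and this term is positive (negative). Both classes are closed under addition. For $x=(\omega_0,\dots,\omega_M)\in X$ let
\[
\Xi(x)=\Big(\sum_{l=0}^M\xi_j(\omega_l)\Big)_{j\ge j_0}.
\]
For $\beta$-almost every $x$ there is $j$ such that all the $\omega_l$ lie in $H_j\cup G_{j+1}$ and at least one lies in $G_{j+1}$. Then $\Xi$ is negative on the whole ball $B(x,\eps)$. The exchange reverses the sign of $\Xi$, so $\gamma$ is concentrated on $\Gamma=\{\Xi\text{ is positive}\}$. Put
\[
S=\{\Xi\text{ is not negative}\}\supset\Gamma,\qquad c(x)=\max\{0,1-\dist(x,S)/\eps\}.
\]
Then $C_\infty[\beta]=0$ and $C_\infty[\gamma]=1$.

Finally, $\Xi$ is a sum of $N$ functions of one coordinate each. Hence, for $x_1,\dots,x_k\in\Gamma$, permuting the coordinates among the points does not change the positive sequence $\sum_l\Xi(x_l)$. At least one of the new points must therefore lie in $S$, where $c$ takes its maximal value $1$. Thus $\Gamma$ is ICM.
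\end{proof}

\subsection{Proof of the main results and an example with three marginals.}

\begin{proof}[Proof of Theorem \ref{main}]
The condition on cascades implies the sufficiency property by Proposition \ref{suff}. The converse and the last assertion are Proposition \ref{nec}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) It is enough to show that every cascade $J$ of an expanding measure $\mu$ is finite. Let $\eps,K$ be the constants of $J$, and let $\delta$ correspond to $\eps$ and $\Lambda=2+2K^2$. Cover all but $\delta$ of the mass by finitely many open balls of radius $\eps/2$ and of positive measure. A ball cut by $A_j$ is contained in $\partial_\eps A_j$, so for large $j$ none of them is cut. If $J$ is infinite, there are two such indices $j<k$ for which $A_j$ and $A_k$ contain the same balls. Then $\Delta=A_j\triangle A_k$ has measure at most $\delta$. By (C2) and (C3) its measure is at least $2^{-j}/K$. Since $U_\eps(\Delta)\subset\Delta\cup\partial_\eps A_j\cup\partial_\eps A_k$, we get $\mu(U_\eps(\Delta))\le(1+2K^2)\mu(\Delta)$, a contradiction.

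For any measure $\mu$, the function $y\mapsto\mu(B(y,\eps))$ is bounded away from zero on compact subsets of $\supp\mu$. So compactly supported measures are expanding. Next let $\mu$ be a Gaussian measure on a separable Banach space, let $\mathcal K$ be the unit ball of its Cameron--Martin space, and let $G$ be the standard normal distribution function. Borell's inequality \cite{B} states that, for Borel sets $A$ and $t>0$, the inner measure of $A+t\mathcal K$ is at least $G(G^{-1}(\mu(A))+t)$. As $\mathcal K$ is bounded, $A+t\mathcal K\subset U_\eps(A)$ for some $t>0$ independent of $A$. Since $G(u+t)/G(u)\to\infty$ as $u\to-\infty$, the measure $\mu$ is expanding.

(2) We may assume $\psi(0)<+\infty$. Suppose that $\psi(x)/|x|\to+\infty$ and fix $\eps,\Lambda$. On $\{|x|>\eps\}$ the map $T(x)=x-\frac\eps2\frac x{|x|}$ is injective and has Jacobian at least $2^{1-d}$. Where $\psi(x)$ is finite, convexity gives
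\[
\psi(T(x))\le\psi(x)-\frac{\eps}{2|x|}\big(\psi(x)-\psi(0)\big).
\]
Hence there is $R$ such that $\mu(U_\eps(A))\ge\mu(T(A))\ge\Lambda\mu(A)$ for all Borel sets $A\subset\{|x|>R\}$. A general $A$ may be replaced by $A\cap\supp\mu$. If this set meets $\{|x|\le R\}$, then $\mu(U_\eps(A))$ is bounded below by a positive constant. So $\mu$ is expanding.

In the opposite case there are $a>0$ and points $x_n$ with $|x_n|\to\infty$, $\psi(x_n)\le a|x_n|$ and $x_n/|x_n|\to u$. Convexity and lower semi-continuity, applied to the points $(1-|x_n|^{-1})x+|x_n|^{-1}x_n$, give $\psi(x+u)\le\psi(x)+a$ for all $x$. So the continuous function $g(t)=\mu(\{x\cdot u>t\})$ satisfies $g(t-1)\le e^ag(t)$. Choose $t_j$ with $g(t_j)=2^{-j}$. The sets $A_j=\{x\cdot u>t_j\}$ and $D_j=\R^d\setminus A_{j+1}$ show, with $\eps=1$, that $\N$ is a cascade of $\mu$.

(3) Let $J$ be a separated cascade of a measure $\mu$ in the class, and let $R$ be large. Cover $\{|x|\le R\}$ by $h=O(R^d)$ balls $B(u_l,\eps)$. Consider the indices $j\in J$ with $2^{-j}/K>\mu(\{|x|>R\})$. For each of them, $D_j\cap A_j$ meets some ball $B(u_l,\eps)$ and $D_j\setminus A_j$ meets some ball $B(u_{l'},\eps)$. By (C3) and (C4), the difference $\one_{A_k}(u_l)-\one_{A_k}(u_{l'})$ equals $1$ for $k=j$ and $0$ for $k\in J$, $k>j$. So the vectors $(\one_{A_j}(u_l))_l\in\R^h$ of these indices are linearly independent. Thus $J$ has $O(R^d)$ elements below $\log_2(1/\tau(R))$. By Lemma \ref{separated} the same holds for any finite union of cascades of measures in the class. If the upper limit in (3) is infinite, such a union omits infinitely many integers.

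If the upper limit is finite, then $\tau(R)\ge e^{-aR^d}$ for some $a$ and all large $R$. List $\Z^d$ as $z_0,z_1,\dots$ in order of nondecreasing norm. For a large integer $p$ the measure $\mu=(1-2^{-p})\sum_{k\ge0}2^{-pk}\delta_{z_k}$ belongs to the class. The sets $A_{pk}=B(z_k,\frac12)$ and $D_{pk}=\{z_0,z_k\}$ show, with $\eps=\frac12$, that $p\N$ is a cascade of $\mu$. Finitely many of its translates cover all large integers.

(4) The support of $\mu$ is not totally bounded, so it contains points $y_1,y_2,\dots$ at mutual distances at least $3r$ for some $r>0$. Choose $n(j)\to\infty$ so slowly that $\mu(B(y_{n(j)},r))\ge2^{-j}$ for all large $j$. Since $\mu$ is regular and has no atoms, for these $j$ there are compact sets $L_j$ and open sets $O_j$ with
\[
L_j\subset O_j\subset B(y_{n(j)},r),\qquad\mu(L_j)\ge2^{-j-1},\qquad\mu(O_j)\le2^{-j+1}.
\]
Let $g_j$ be continuous with values in $[0,1]$, equal to $1$ on $L_j$ and to $0$ outside $O_j$. The family $(O_j)$ is locally finite, so $\dist(x,y)+\sup_j|g_j(x)-g_j(y)|$ is a complete metric inducing the original topology. In this metric $U_1(L_j)\subset O_j$. Lemma \ref{separated}(a) and Proposition \ref{nec} now give the required cost and plan.
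\end{proof}

\begin{proof}[Proof of Proposition \ref{twofree}]
We may assume that $X^3,\dots,X^N$ are compact. Suppose that an ICM plan $\gamma$ is not optimal, and use the notation of Section \ref{discr} with $V^3,\dots,V^N$ finite. We build a directed multigraph on $V^1\cup V^2$. Each cube $Q$ with $\gamma(Q)>0$ gives an arc from $v^1$ to $v^2$ of weight $\gamma(Q)$, labelled $e_Q$. Each cube with $\beta(Q)>0$ gives an arc from $v^2$ to $v^1$ of weight $\beta(Q)$, labelled $-e_Q$. The weights are summable and form a circulation: at each vertex the inflow equals the outflow.

As in the two-marginal atomic case \cite{Pr,P}, we decompose it into cycles. In a summable nonnegative circulation every arc of positive weight lies on a directed cycle of such arcs. Indeed, no flow leaves the set of vertices reachable from its head, so none enters it. Now enumerate the countably many simple directed cycles, and subtract in turn the largest possible multiple of each. The remaining circulation has no positive cycle, so it is zero. The weights are therefore a sum of cycles $C$ with coefficients $\alpha_C>0$.

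Let $e_C$ be the sum of the labels along $C$. These integer vectors are supported in the finite set $V^3\cup\dots\cup V^N$, and $\sum_C\alpha_Ce_C=0$ with absolute convergence. So a linear form that is nonnegative on all the $e_C$ vanishes on all of them. The convex cone that they generate is thus dense in their span, and hence equal to it, the dimension being finite. Let $C_*$ be a cycle containing the arc labelled $e_{Q_*}$. Then $-e_{C_*}$ is a nonnegative combination of finitely many $e_C$. By Carath\'eodory's theorem these can be taken linearly independent, which makes the coefficients rational. Clearing denominators contradicts Lemma \ref{norelation}.
\end{proof}

The number of marginals in Proposition \ref{nec} depends on the cascades. In the borderline case of Corollary \ref{cor}(2), three marginals can already be enough.

\begin{example}
Let $\mu^1=\mu^2=\mu^3=\mu=\frac12e^{-|x|}dx$ on $\R$. Put $b=\log(4/3)$ and consider the Lipschitz cost
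\[
c(x)=\min\{g(x),-b/2\},\qquad g(x)=\max_ix^i+\min_ix^i.
\]
There is an ICM plan for $c$ which is not optimal.
\end{example}

We let $\gamma$ be the law of the following random point. With probability $3/4$ it is a uniformly random permutation of $(t+\log2,-t,-t)$, where $t$ is exponential with mean $1$. With probability $1/4$ it is $(u,u,u')$, where $u$ and $u'$ both have the law $\mu$ conditioned on $[0,\log2]$ and $u'$ is a decreasing function of $u$. All three marginals equal $\mu$. The median of $u$ is $b$, so $\gamma$ is concentrated on $\Gamma=\{g\ge b\}$ and $C_\infty[\gamma]=-b/2$. The image of $\gamma$ under $x\mapsto-x$ has the same marginals and cost at most $-b$. Hence $\gamma$ is not optimal.

To see that $\Gamma$ is ICM, let $\Psi(x)=\sum_i\sinh(6x^i)$. For $t\ge0$ we have $\sinh(6t+3b)>e^{3b}\sinh(6t)\ge2\sinh(6t)$. So $\Psi>0$ on $\{g\ge b/2\}$ and, by symmetry, $\Psi<0$ on $\{g\le-b/2\}$. Permuting the coordinates among finitely many points of $\Gamma$ preserves the sum of the values of $\Psi$. One of the new points therefore satisfies $g>-b/2$, and at that point $c$ takes its maximal value.

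\begin{thebibliography}{99}

\bibitem{B} C.~Borell, The Brunn--Minkowski inequality in Gauss space, \emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{CDJ} T.~Champion, L.~De Pascale and P.~Juutinen, The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps, \emph{SIAM J. Math. Anal.} 40 (2008), 1--20.

\bibitem{DK} L.~De Pascale and A.~Kausamo, Sufficiency of $c$-cyclical monotonicity in a class of multi-marginal optimal transport problems, \emph{European J. Appl. Math.} (2024), doi:10.1017/S0956792524000202; arXiv:2212.08375.

\bibitem{DKW} L.~De Pascale, A.~Kausamo and K.~Wyczesany, 60 years of cyclic monotonicity: a survey, \emph{J. Convex Anal.} 32 (2025), 399--430.

\bibitem{FT} A.~Frank and \'E.~Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, \emph{Combinatorica} 7 (1987), 49--65.

\bibitem{G} C.~Griessler, $c$-cyclical monotonicity as a sufficient criterion for optimality in the multimarginal Monge--Kantorovich problem, \emph{Proc. Amer. Math. Soc.} 146 (2018), 4735--4740.

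\bibitem{J} H.~Jylh\"a, The $L^\infty$ optimal transport: infinite cyclical monotonicity and the existence of optimal transport maps, \emph{Calc. Var. Partial Differential Equations} 52 (2015), 303--326.

\bibitem{P} M.~Petrache, Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), Paper No.~120.

\bibitem{Pr} A.~Pratelli, On the sufficiency of $c$-cyclical monotonicity for optimality of transport plans, \emph{Math. Z.} 258 (2008), 677--690.

\bibitem{PRWW} G.~Puccetti, P.~Rigo, B.~Wang and R.~Wang, Centers of probability measures without the mean, \emph{J. Theoret. Probab.} 32 (2019), 1482--1501.

\bibitem{Sch} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{S} G.~Simons, An unexpected expectation, \emph{Ann. Probab.} 5 (1977), 157--158.

\end{thebibliography}

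\end{document}
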